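\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\imp}{\rightarrow}
\newcommand{\apr}{\operatorname{apr}}
\newcommand{\terms}{\operatorname{terms}}
\newcommand{\lift}{\operatorname{lift}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sym}[1]{\mathit{#1}}

\newtheorem{defin}{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{exmp}{Example}

\title{First-Order Logic Theorem Proving and Model Building via Approximation and Congruence Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Teucke and Weidenbach gave a refutationally complete calculus that over-approximates
a clause set by monadic shallow linear (MSL) clauses and refines by instantiation.
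Such refinement can diverge on a clause set with a two-element model, and it can
require exponentially many clauses. We refine a congruence on terms instead, using
non-Horn MSL clauses. If the input has a model with $n$ elements, a finite model is
found after at most $\lceil\log_2 n\rceil$ refinements. If it has an unsatisfiable set
of ground instances with $m$ distinct terms, and conflicting cores with the fewest
terms are selected, it is refuted after at most $\lceil\log_2 m\rceil$ refinements.
An extension also terminates whenever there is a Herbrand model defined by a tree
automaton and finitely many equality tests between subterms, with approximations of
size polynomial in the input and that definition. A variant with Horn approximations
only is complete for finite models and, with suitably selected cores, for refutations.
Our bounds concern the number and size of the approximations, not the time needed to
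decide them.
\end{abstract}

\section{Introduction}\label{sec:intro}

The approximation-refinement calculus of Teucke and Weidenbach~\cite{TW15} maps a
first-order clause set into the decidable monadic shallow linear Horn (mslH)
fragment~\cite{W99}. A model of the approximation gives a model of the input. A
conflicting core of the approximation is either lifted to the input or used to
instantiate an input clause. Their completeness result says that a liftable core
exists for every unsatisfiable input, so that a fair enumeration finds it.

Later work moved to the non-Horn fragment MSL with dismatching
constraints~\cite{TW17,T17,TW20}. Teucke, Voigt and Weidenbach~\cite{TVW19} proved
that mslH has the finite model property. They also introduced reflexive relation
splitting, which lets the calculus handle certain clause sets that have only infinite
models. To our knowledge, none of these works bounds the number of refinements by the
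size of a refutation or a model, or guarantees termination when a finite model exists.

We obtain both kinds of guarantee by changing the refinement. Write $\size N$ for the
size of a clause set $N$. The \emph{weight} of a set of ground clauses is its number
of distinct subterms. Logarithms are binary.
\begin{enumerate}
\item With MSL as the target, the $k$-th approximation has size $O((k+1)\size N)$. If
$N$ has a model with $n$ elements, at most $\lceil\log n\rceil$ refinements are made.
If $N$ has a conflicting core of weight $m$ and cores of least weight are selected, at
most $\lceil\log m\rceil$ are made (Theorem~\ref{thm:bit}). If any MSL set with $p$
monadic predicates is satisfiable and entails the ground instances of $N$, then $p$
refinements suffice (Corollary~\ref{cor:opt}).
\item With an additional splitting transformation and the same selection, the loop
terminates exactly if $N$ is unsatisfiable or has a Herbrand model defined by a tree
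automaton and finitely many equality tests. For a deterministic automaton with $n$
states and tests written with $r$ bits, $O(r+\log n+\log\size N)$ refinements suffice.
The $k$-th approximation is computed in time polynomial in $\size N+k$
(Theorem~\ref{thm:split}). This covers all models given by implicit generalizations,
linear or not.
\item With the original target mslH, and cores selected to minimize their largest
term, there is a loop that terminates exactly if $N$ is unsatisfiable or has a finite
model. Over a fixed signature it makes $O(\ell/\log\ell)$ refinements if $N$ has a
core with $\ell$ symbols (Theorem~\ref{thm:horn}).
\end{enumerate}

As an example, take the clauses
\begin{equation}\label{eq:ex}
P(e(x,x));\qquad P(e(g(x),g(y)))\imp P(e(x,y));\qquad P(e(a,b))\imp{}
\end{equation}
They have a model on $\{0,1\}$: let $a=0$, $b=1$, $P=\{1\}$, let $g$ be the identity,
and let $e(x,y)=1$ iff $x=y$. Instantiation turns the first clause into
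$P(e(g^j(x),g^j(x)))$ for growing $j$ and never terminates (Lemma~\ref{lem:inst}).

We replace the first clause by $E(x,y)\imp P(e(x,y))$, where $E$ stands for an
over-approximation of equality. Initially $E$ is given by the unit $E(x,y)$, which
produces an unliftable core through $E(a,b)$. The refinement gives every term one bit,
expressed by predicates $B^0$ and $B^1$, and derives $E(x,y)$ only if $x$ and $y$ have
the same bit. The bits are not prescribed. We only add clauses such as
\[ E(x,y)\imp B^0(g(x)),B^1(g(y)) \]
which make them compatible with the function symbols. These clauses belong to MSL, and
the refined approximation is satisfiable. In general, $k$ bits can name the elements
of any model of size $2^k$. They can also tell apart the terms of any core of weight
$2^k$, and this forces such a core to be liftable.

Section~\ref{sec:apr} defines the approximation and Section~\ref{sec:lift} the
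lifting. Section~\ref{sec:ref} contains the refinement loop, its completeness, and the
comparison with instantiation. Splitting is the subject of Section~\ref{sec:split} and
the Horn variant that of Section~\ref{sec:horn}. Section~\ref{sec:rel} discusses
limitations and related work.

\section{Monadic Shallow Linear Approximation}\label{sec:apr}

We work in first-order logic without equality. A clause is written
$\Gamma\imp\Delta$, where $\Gamma$ lists its negative and $\Delta$ its positive atoms.
The arrow is omitted if $\Gamma$ is empty. Clause sets are finite, and $\size N\ge2$ is
the number of symbol occurrences in $N$. By $\Sigma$ we denote the function symbols of
$N$, with a constant added if there is none. Tuples are written $\bar x,\bar t$, and
$A|_p$ is the subterm of $A$ at position $p$.

For a set $K$ of ground clauses, $\terms(K)$ is the set of all subterms of arguments
of atoms in $K$. Its cardinality is the \emph{weight} of $K$. For a finite set $U$ of
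ground terms closed under subterms, $N[U]$ is the finite set of those ground instances
of clauses of $N$ whose terms all lie in $U$.

\begin{defin}[Conflicting Core]
A \emph{conflicting core}, or \emph{core}, of $N$ is a finite unsatisfiable set of
ground instances of clauses of $N$.
\end{defin}

The cores of~\cite{TW15} may contain rigid variables. Replacing these by a constant
gives a core in our sense. By Herbrand's theorem, $N$ is unsatisfiable iff it has a
core.

\begin{defin}[MSL]
A clause is an \emph{MSL clause} if each positive atom has the form
$S(f(x_1,\dots,x_a))$ or $P(x_1,\dots,x_a)$ with $a\geq0$, and no variable has two
occurrences among the positive atoms. An \emph{mslH clause} is an MSL clause with at
most one positive atom.
\end{defin}

Non-monadic predicates are allowed here for convenience only. The Monadic
transformation of~\cite{TW15} replaces $P(\bar t)$ by $T(f_P(\bar t))$. It turns an
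MSL set in our sense into an equisatisfiable MSL set in the sense of~\cite{TW17}, and
an mslH set into one in the sense of~\cite{TW15}.

The first lemma extends the finite model property of~\cite{TVW19} to non-Horn clauses.
It also reproves the decidability of MSL~\cite{TW17}.

\begin{lem}[Small Models]\label{lem:fmp}
A satisfiable MSL set with $p$ monadic predicates has a model with at most $2^p$
elements.
\end{lem}

\begin{proof}
Let $\A$ be a model. A \emph{box} is a nonempty intersection of extensions of monadic
predicates, where the empty family gives the whole domain. There are at most $2^p$
boxes. Each nonempty set $Y$ lies in a least box $\langle Y\rangle$, and
$Y\subseteq S^\A$ iff $\langle Y\rangle\subseteq S^\A$ for monadic $S$. Define a
structure $\B$ on the boxes by
\[ f^\B(\bar X)=\langle f^\A(X_1\times\dots\times X_a)\rangle,\qquad
   \bar X\in P^\B \text{ iff } X_1\times\dots\times X_a\subseteq P^\A. \]
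Suppose an assignment $\beta$ falsifies a clause $\Gamma\imp\Delta$ of the set in
$\B$. Let $\alpha$ be any assignment with $\alpha(x)\in\beta(x)$ for all $x$. The value
of a term under $\alpha$ belongs to its value under $\beta$, so $\alpha$ makes all of
$\Gamma$ true. Each atom of $\Delta$ is shallow and linear, so it is false for some
such choice of $\alpha$ on its variables. These atoms share no variables, so the
choices can be combined. Then $\A$ falsifies the clause, a contradiction.
\qed
\end{proof}

\begin{defin}[Direct Approximation]
An MSL set $M$, possibly with additional symbols, is a \emph{direct approximation} of
$N$ if it entails every ground instance of $N$ over $\Sigma$. If the Monadic
transformation was applied, $P(\bar t)$ is read as $T(f_P(\bar t))$.
\end{defin}

All approximations computed in~\cite{TW15} by instantiation and the rules Monadic,
Horn, Shallow and Linear are direct.

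\begin{cor}\label{cor:direct}
If $N$ has a satisfiable direct approximation with $p$ monadic predicates, then $N$
has a model with at most $2^p$ elements.
\end{cor}

\begin{proof}
Restrict the model from Lemma~\ref{lem:fmp} to the values of ground $\Sigma$-terms.
\qed
\end{proof}

Our approximation has a single rule. It uses one binary predicate $E$, fresh to $N$.

\bigskip
\noindent\textbf{Link}\quad
$\Gamma\imp\Delta[s_1,\dots,s_j]\;\Rightarrow_{\text{LK}}\;
E(s_1,y_1),\dots,E(s_j,y_j),\Gamma\imp\Delta[y_1,\dots,y_j]$

\smallskip\noindent
provided the $s_i$ are disjoint occurrences of terms, the $y_i$ are distinct fresh
variables, and the result is an MSL clause; the left clause is the \emph{ancestor} of
the right one.

\bigskip
Taking all arguments of all positive atoms is always admissible, and an MSL clause may
be kept with $j=0$. Let $N^\flat$ result from applying Link once to every clause of
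$N$. Its size is $O(\size N)$, and our results hold for any choice of the $s_i$.

\begin{defin}[Approximation with $k$ Bits]
For $k\ge0$, the MSL set $L_k$ consists of the following clauses, where
$1\le i\le k$, $b\in\{0,1\}$, $f\in\Sigma$ has arity $a\geq 0$, and the predicates
$E_i$ and $B_i^b$ are fresh:
\begin{align}
E_1(x,y),\dots,E_k(x,y)&\imp E(x,y)\label{eq:l1}\\
B_i^b(x),B_i^b(y)&\imp E_i(x,y)\label{eq:l2}\\
E(x_1,y_1),\dots,E(x_a,y_a)&\imp B_i^0(f(\bar x)),B_i^1(f(\bar y))\label{eq:l3}
\end{align}
We put $\apr_k(N)=N^\flat\cup L_k$.
\end{defin}

In particular, $L_0$ is the unit $E(x,y)$, and $\apr_k(N)$ has size
$O((k+1)\size N)$.

\begin{lem}[Soundness and Precision]\label{lem:sound}
(i)~$\apr_k(N)[U]$ entails $N[U]$ for every $U$. Hence $\apr_k(N)$ is a direct
approximation, and it has a core of weight at most $m$ whenever $N$ has one.
(ii)~If $N$ has a model with at most $2^k$ elements, then $\apr_k(N)$ is satisfiable.
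\end{lem}

\begin{proof}
(i)~We show by induction that $L_k[U]$ entails $E(t,t)$ for all $t\in U$. Let
$t=f(\bar t)$. By the induction hypothesis and~\eqref{eq:l3}, for each $i$ one of
$B_i^0(t)$, $B_i^1(t)$ holds. So \eqref{eq:l2} gives $E_i(t,t)$, and \eqref{eq:l1}
gives $E(t,t)$. Now let $C\tau\in N[U]$, and extend $\tau$ by $y_i\mapsto s_i\tau$.
The resulting instance of the linked clause lies in $N^\flat[U]$. It differs from
$C\tau$ only by the negative atoms $E(s_i\tau,s_i\tau)$.

(ii)~Give the elements of the model distinct codes in $\{0,1\}^k$. Let $B_i^b$ mean
that bit $i$ is $b$, let $E_i$ be agreement in bit $i$, and let $E$ be the identity.
Then $L_k$ holds, and every linked clause is equivalent to its ancestor.
\qed
\end{proof}

\section{Lifting the Conflicting Core}\label{sec:lift}

A ground instance of a clause of $N^\flat$ is \emph{diagonal} if all its $E$-atoms have
the form $E(t,t)$. Deleting these atoms leaves a ground instance of the ancestor. So
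lifting takes only one step.

\begin{defin}[Lifting]
Let $L$ be a clause set over $\Sigma$ that contains no predicate of $N$, and let $K$ be
a core of $N^\flat\cup L$. Then $\lift(K)$ is the set of diagonal instances of
$N^\flat$ in $K$, with their $E$-atoms deleted. The core $K$ is \emph{liftable} if
$\lift(K)$ is unsatisfiable, and hence a core of $N$.
\end{defin}

\begin{exmp}
For the set~\eqref{eq:ex}, the approximation with no bits has the core $E(a,b)$;
$E(a,b)\imp P(e(a,b))$; $P(e(a,b))\imp$. The second clause is not diagonal. Only the
third clause is kept, so lifting fails.
\end{exmp}

\begin{lem}[Lifting Criterion]\label{lem:crit}
Let $K$ be a core of $N^\flat\cup L$. Suppose the instances of $L$ in $K$ have a
Herbrand model in which every atom $E(s,t)$ of $K$ with $s\ne t$ is false. Then $K$ is
liftable.
\end{lem}

\begin{proof}
Otherwise interpret the predicates of $N$ by a Herbrand model of $\lift(K)$, and all
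other predicates by the given model. The instances of $L$ and the diagonal instances
in $K$ are true. Every other clause of $K$ has a false $E$-atom on its left side. So
$K$ is satisfiable, a contradiction.
\qed
\end{proof}

\begin{lem}[Lifting Small Cores]\label{lem:lift}
Every core of $\apr_k(N)$ of weight at most $2^k$ is liftable.
\end{lem}

\begin{proof}
Give the terms of the core distinct codes in $\{0,1\}^k$. Interpret $B_i^b$, $E_i$ and
$E$ on these terms as in the proof of Lemma~\ref{lem:sound}(ii). This satisfies every
instance of $L_k$ in the core, and $E$ is the identity. Apply Lemma~\ref{lem:crit}.
\qed
\end{proof}

\begin{exmp}\label{ex:inf}
The bound $2^k$ is sharp. The set
\[ N_\infty=\{R(x,x);\ R(g(x),g(y))\imp R(x,y);\ R(g(x),c)\imp\} \]
discussed in~\cite{TVW19} is satisfiable but has no finite model. Link its first clause
to $E(x,y)\imp R(x,y)$, and let $U=\{c,g(c),\dots,g^{2^k}(c)\}$. In a model of
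$\apr_k(N_\infty)[U]$, each term of $U$ satisfies $B_1^{b_1},\dots,B_k^{b_k}$ for some
$\bar b$. Two terms $g^i(c)$, $g^j(c)$ with $i>j$ have a common $\bar b$. This yields
$R(g^i(c),g^j(c))$ and then $R(g^{i-j}(c),c)$, a contradiction. So there is an
unliftable core of weight $2^k+1$.
\end{exmp}

\section{Approximation Refinement}\label{sec:ref}

By Lemma~\ref{lem:lift}, lifting can fail only if the core has more terms than there
are codes. The refinement therefore adds one bit.

\begin{defin}[Bit Loop]
Start with $k=0$. If $\apr_k(N)$ is satisfiable, return the finite model of $N$ given
by Corollary~\ref{cor:direct}. Otherwise select a core $K$ of $\apr_k(N)$ of least
weight. If $K$ is liftable, return $\lift(K)$. If not, \emph{refine}, that is, increase
$k$ by one and repeat.
\end{defin}

The selection is effective, because there are only finitely many sets of ground terms
of each cardinality that are closed under subterms. It takes the place of the fair
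enumeration in~\cite{TW15}. Some such condition is necessary: by
Example~\ref{ex:inf}, the unsatisfiable set $N_\infty\cup\{Q(c);\ Q(c)\imp\}$ offers an
unliftable core for every $k$.

\begin{theorem}[Completeness for Refutations and Finite Models]\label{thm:bit}
The answers of the bit loop are correct, and the following holds for $m,n\geq1$.
\begin{enumerate}
\item[(i)] If $N$ has a core of weight at most $m$, the loop returns a core after at
most $\lceil\log m\rceil$ refinements.
\item[(ii)] If $N$ has a model with $n$ elements, the loop returns a finite model after
at most $\lceil\log n\rceil$ refinements. This holds for any selection of cores.
\item[(iii)] The loop terminates iff $N$ is unsatisfiable or has a finite model.
\end{enumerate}
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{lem:sound}(i), Corollary~\ref{cor:direct} and the
definition of lifting. In case~(i), every approximation has a core of weight at most
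$m$ by Lemma~\ref{lem:sound}(i). So the selected core is liftable once $2^k\ge m$, by
Lemma~\ref{lem:lift}. In case~(ii), the approximation is satisfiable once $2^k\ge n$,
by Lemma~\ref{lem:sound}(ii). Claim~(iii) follows from (i), (ii) and correctness.
\qed
\end{proof}

Thus the loop decides every class of clause sets with the finite model property. On
satisfiable inputs it matches every method that computes direct approximations,
whatever refinement heuristic that method uses. On unsatisfiable inputs it is bounded
by the depth of resolution proofs.

\begin{cor}\label{cor:opt}
(i)~If some direct approximation of $N$ with $p$ monadic predicates is satisfiable,
the bit loop makes at most $p$ refinements.
(ii)~If $N$ has a refutation by binary resolution and factoring with at most $h$
resolution steps on each path, the bit loop makes at most
$h+\lceil\log\size N\rceil$ refinements.
\end{cor}

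\begin{proof}
(i)~Combine Corollary~\ref{cor:direct} and Theorem~\ref{thm:bit}(ii).

(ii)~Unfold the refutation into a tree. Its at most $2^h$ leaves are variable disjoint
copies of input clauses. Let $\theta$ be a simultaneous most general unifier of all
pairs of leaf atoms that the inferences identify. Unification on term graphs only
merges nodes~\cite{PW78}, so the $\theta$-instances of the leaves have at most
$2^h\size N$ distinct subterms. Replace the remaining variables by a constant. The
refutation can be replayed on these ground clauses, so they form a core of weight at
most $2^h\size N$. Apply Theorem~\ref{thm:bit}(i).
\qed
\end{proof}

\subsubsection{Comparison with Instantiation.}
On a Horn input $N$, the calculi of~\cite{TW15,TW17} maintain a finite \emph{refined
set} of instances of $N$ that has the same ground instances as $N$. In~\cite{TW17} the
instances carry constraints that forbid a variable to match a given term, and each
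refinement adds one clause.

The refined set is then approximated. Rule Shallow replaces a unit $A[s]$ by
$S(y)\imp A[y]$ and $S(s)$. Rule Linear renames one occurrence of a repeated variable.
Both rules copy the constraint. If $u$ consists of unary symbols and a variable, then
either rule disconnects the two occurrences of that variable in $P(e(u,u))$. Hence the
following holds for all terms $s,t$ built from unary symbols and constants.
\begin{itemize}
\item[$(*)$] If $P(e(s,s))$ and $P(e(t,t))$ are ground instances of the same clause
$P(e(u,u))$ of the refined set, then the approximation entails $P(e(s,t))$.
\end{itemize}
Let $D_n$ be the following set of size $O(n)$ over the symbols $e,f,g,c$, where $h$
ranges over $\{f,g\}$:
\begin{gather*}
P(e(x,x));\qquad F_1(f(x));\qquad G_1(g(x));\\
F_i(x)\imp F_{i+1}(h(x));\qquad G_i(x)\imp G_{i+1}(h(x))\qquad(1\le i<n);\\
P(e(x,y)),F_i(x),G_i(y)\imp{}\qquad(1\le i\le n).
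\end{gather*}
Let $D_n'=D_n\cup\{Q(x);\ Q(f^{3n}(c))\imp\}$.

\begin{lem}[Limits of Instantiation]\label{lem:inst}
The loops of~\cite{TW15,TW17} behave as follows.
\begin{enumerate}
\item[(i)] They do not terminate on the set~\eqref{eq:ex}.
\item[(ii)] On $D_n$ they cannot terminate before the refined set has $2^n$ clauses.
\item[(iii)] The same holds on $D'_n$ if they select cores of least term depth.
\end{enumerate}
The bit loop needs at most $1$, $n$ and $\lceil\log(3n+1)\rceil$ refinements,
respectively.
\end{lem}

\begin{proof}
(i)~Fix a refined set. Its terms and constraints have bounded depth. So for large $j$,
a clause that covers $P(e(g^j(a),g^j(a)))$ also covers $P(e(g^j(b),g^j(b)))$. By $(*)$
and the second clause of~\eqref{eq:ex}, the approximation entails $P(e(a,b))$ and is
unsatisfiable. No core is liftable, since \eqref{eq:ex} has a two-element model.

(ii)~$D_n$ has a model on the words in $\{f,g\}^n$. The functions $f$ and $g$ prepend
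their letter and drop the last one, and $F_i$, $G_i$ test letter $i$. The predicate $P$
holds for one fixed word, which $e$ returns iff its arguments are equal. Now consider
the $2^n$ terms $h_1(\dots h_n(c)\dots)$ with $h_i\in\{f,g\}$. If the refined set has
fewer than $2^n$ clauses, $(*)$ applies to two distinct such terms. Name them $s,t$ so
that $F_i(s)$ and $G_i(t)$ are derivable for some $i$. The approximation then has a
core of term depth at most $n+1$, which cannot be liftable.

(iii)~The core from (ii) is still present. Every liftable core contains the clause
$Q(f^{3n}(c))\imp$, since the other clauses are satisfiable together. So it has depth
at least $3n>n+1$ and is not selected.

The last claim follows from Theorem~\ref{thm:bit}, as $D'_n$ has a core of weight
$3n+1$.
\qed
\end{proof}

\section{Splitting by Equality Tests}\label{sec:split}

By Corollary~\ref{cor:direct}, no direct approximation can show that $N_\infty$ is
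satisfiable. Reflexive relation splitting~\cite{TVW19} avoids this obstacle by
recording whether the two arguments of a binary predicate are equal. We record the
outcomes of arbitrary equality tests between subterms, and leave the choice of the
tests to the decision procedure.

A \emph{test} is a pair $(p,q)$ of nonempty positions. It \emph{holds} in an atom $A$,
ground or not, if $p$ and $q$ are positions of $A$ and $A|_p=A|_q$. We encode a
position $i_1\dots i_j$ as $1^{i_1}0\cdots1^{i_j}00$ and a list of tests by
concatenation. Further trailing zeros are ignored, and all other strings denote the
empty list. So $w\in\{0,1\}^k$ denotes at most $k$ tests, whose positions have total
length at most $k$. The \emph{label} $\lab_w(A)\in\{0,1\}^k$ is the vector of their
outcomes in $A$, padded with zeros.

\begin{defin}[Definable Model]
A Herbrand interpretation $I$ is \emph{$(n,r)$-definable} if there are a congruence on
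the ground $\Sigma$-terms with at most $n$ classes and a string $w\in\{0,1\}^r$ such
that the truth of $P(\bar t)$ in $I$ depends only on $P$, the classes of the $t_i$,
and $\lab_w(P(\bar t))$. It is \emph{definable} if this holds for some $n$ and $r$.
\end{defin}

Such a congruence is a deterministic bottom-up tree automaton with at most $n$ states.
A finite model induces a definable Herbrand model without tests. The identity relation
is a model of $N_\infty$ defined by the test $(1,2)$.

\begin{exmp}\label{ex:dig}
Suppose the truth of a ground atom depends only on which of the atoms
$A_1,\dots,A_j$ it is an instance of. This is the case for disjunctions of implicit
generalizations and for the contexts of model evolution~\cite{FP05}. Let $\ell$ be the
total size of the $A_i$. An atom is an instance of $A_i$ iff it is an instance of the
linearization of $A_i$ and passes one test for each repetition of a variable. Call two
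ground terms congruent if they are instances of the same subterms of the linearized
atoms. This shows that the interpretation is $(2^\ell,O(\ell^2))$-definable.
\end{exmp}

\subsubsection{Sketches.}
Fix $k$ and put $\mu=(k+2)\size N^2$. Let $a$ be the largest arity in $\Sigma$.

\begin{defin}[Sketch]
For $C\in N$ and $w\in\{0,1\}^k$, a \emph{$w$-sketch} of $C$ is an instance $C\sigma$
over $\Sigma$ with at most $\mu$ distinct subterms, such that no atom of $C\sigma$ has
a variable at a proper prefix of a position in $w$. A grounding substitution is
\emph{faithful} for the sketch if it is injective on the subterms of the sketch.
\end{defin}

A faithful substitution changes neither which positions of $w$ exist in an atom of the
sketch nor which subterms at these positions are equal. So it preserves all labels.

\begin{lem}[Sketches Cover All Instances]\label{lem:sketch}
For every $w$, every ground instance $C\tau$ of $C\in N$ equals $C\sigma\rho$ for a
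$w$-sketch $C\sigma$ and a faithful $\rho$.
\end{lem}

\begin{proof}
Let $V$ contain $s\tau$ for each non-variable subterm $s$ of $C$, and each term that
occurs in an atom of $C\tau$ at a nonempty proper prefix of a position in $w$. Then
$|V|\le(k+1)\size N$. For a ground term $t=f(t_1,\dots,t_j)$ let
$t^\circ=f(t_1^\circ,\dots,t_j^\circ)$ if $t\in V$, and let $t^\circ$ be a fresh
variable $x_t$ otherwise. Put $x\sigma=(x\tau)^\circ$ and $x_t\rho=t$.

By induction, $t^\circ\rho=t$ for all ground $t$, and $s\sigma=(s\tau)^\circ$ for all
subterms $s$ of $C$. Hence $C\sigma\rho=C\tau$, and every subterm of $C\sigma$ has the
form $t^\circ$, where $t$ is the term at the same position of $C\tau$. So $\rho$ is
injective on these subterms. At a proper prefix of a position in $w$ we have $t\in V$,
so $t^\circ$ is not a variable. Finally, $C\sigma$ has at most $|V|$ non-variable
subterms. Each variable is an argument of one of them or of an atom. The number of
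subterms is therefore at most $(a+1)|V|+\size N\le\mu$.
\qed
\end{proof}

\subsubsection{The Split Transformation.}
There may be exponentially many sketches, but one clause can describe them all. For
$C\in N$ take fresh variables $z_j$ and $y_{j,i}$ with $1\le j\le\mu$ and
$1\le i\le a$. An \emph{enumerated sketch} is a sketch $C\sigma$ together with a list
$u_1,\dots,u_\nu$ of its distinct subterms. The variable $z_j$ will stand for $u_j$.

The \emph{condition atoms} of $C$ are listed below, for all $j,l\le\mu$, $i\le a$,
$f\in\Sigma$ of arity $a_f$, and variables $x$ of $C$. Each has its own fresh
\emph{switch} variable $b$. An enumerated sketch sets the switch to $1$ in the case
shown, and to $0$ otherwise.
\[
\begin{array}{l@{\qquad}l}
\sym{App}_f(b,y_{j,1},\dots,y_{j,a_f},z_j) & u_j\text{ has root }f\\
\sym{Eq}(b,y_{j,i},z_l) & u_l\text{ is argument }i\text{ of }u_j\\
\sym{Eq}(b,x,z_l) & x\sigma=u_l\\
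\sym{Ne}(b,z_j,z_l) & j\ne l\text{ and }j,l\le\nu
\end{array}
\]

Consider the following relation between bit vectors $w,\bar b,\bar\lambda$: some
enumerated $w$-sketch of $C$ sets the switches to $\bar b$, and its atoms have the
labels $\bar\lambda$. The relation is in NP, uniformly in $N$, $C$ and $k$, because a
sketch can be guessed and checked as a term graph with at most $\mu$ nodes. By the
Cook--Levin construction we obtain, in time polynomial in $\size N+k$, a circuit of
NAND gates with additional inputs such that the relation holds iff the circuit accepts
for some values of the additional inputs. Each gate gives a \emph{gate atom}
$\sym{Nand}(\cdot,\cdot,\cdot)$. The output wire is written as a new constant $1$, and
every other wire as a variable. The inputs for $w$ are fresh variables
$v_1,\dots,v_k$, those for $\bar b$ are the switches, and those for $\bar\lambda$ are
$k$ fresh \emph{label variables} for each atom of $C$.

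\bigskip
\noindent\textbf{Split}\quad
$\Gamma\imp\Delta\;\Rightarrow_{\text{SP}}\;
W_1(v_1),\dots,W_k(v_k),\Theta,\Gamma'\imp\Delta'$

\smallskip\noindent
provided $\Theta$ consists of the condition atoms and gate atoms of the clause, and
$\Gamma',\Delta'$ arise by giving each atom its label variables as further arguments.

\bigskip
The set $N_k$, over $\Sigma$ and two new constants $0,1$, consists of the split
clauses and the following \emph{background clauses}: the four ground facts of the NAND
table, and
\begin{gather*}
\imp W_j(0),W_j(1);\qquad \sym{App}_f(0,\bar y,z);\qquad
\sym{App}_f(1,\bar y,f(\bar y));\\
\sym{Eq}(0,x,y);\qquad \sym{Eq}(1,x,x);\qquad \sym{Ne}(0,x,y);\\
\sym{Ne}(1,f(\bar x),g(\bar y));\qquad
\sym{Ne}(1,x_i,y_i)\imp\sym{Ne}(1,f(\bar x),f(\bar y))
\end{gather*}
for $j\le k$, $f\in\Sigma$, $g\in\Sigma\setminus\{f\}$ and $i\le a_f$. The new
predicates $W_j$, $\sym{Nand}$, $\sym{App}_f$, $\sym{Eq}$ and $\sym{Ne}$ are called
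\emph{auxiliary}.

\begin{lem}[Soundness and Lifting for Split]\label{lem:split}
(i)~A finite model of $N_k$ yields a definable model of $N$.
(ii)~If $N$ has a core of weight $m$, then $N_k$ has one of weight at most $m+2$.
(iii)~A model of $N$ yields a model of $N_k$ on the same domain, and a core of $N_k$
yields a core of $N$.
\end{lem}

\begin{proof}
For a ground atom $A=P(\bar t)$ write $A^w=P(\bar t,\lab_w(A))$. Let
$\Gamma\imp\Delta\in N[U]$, $U'=U\cup\{0,1\}$ and $w\in\{0,1\}^k$. We claim that
$N_k[U']$ entails
\[ W_1(w_1),\dots,W_k(w_k),\Gamma^w\imp\Delta^w. \]
Write the ground clause as $C\sigma\rho$ by Lemma~\ref{lem:sketch}, and enumerate the
sketch. In the split clause of $C$, replace $x$ by $x\sigma\rho$, $z_j$ by $u_j\rho$,
and $y_{j,i}$ by argument $i$ of $u_j\rho$, wherever these are defined. Replace the
wires by the bits of an accepting computation for this sketch, and all remaining
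variables by $0$. The gate atoms become facts. The condition atoms follow from
background instances over $U'$; for $\sym{Ne}$ this uses that $\rho$ is faithful.
Since $\rho$ preserves labels, the claim follows.

The clauses $\imp W_j(0),W_j(1)$ force $W_1(w_1),\dots,W_k(w_k)$ for some $w$. Hence
any model of $N_k[U']$ gives a model of $N[U]$ by reading $A$ as $A^w$. This
proves~(ii). For~(i), fix such a $w$ for the finite model and let $I$ consist of the
atoms $A$ for which $A^w$ is true. Then $I$ is a model of $N$. It is defined by $w$ and
the congruence of having the same value.

(iii)~Make all auxiliary atoms true, ignore the label arguments, and interpret $0$ and
$1$ arbitrarily. This turns a model of $N$ into a model of $N_k$, since every
background clause has a positive auxiliary atom. Given a core of $N_k$, delete the
background instances, the auxiliary atoms and the label arguments, and replace $0$ and
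$1$ by a constant of $\Sigma$. The result consists of ground instances of $N$. A model
of it would give a model of the core in the same way, so it is unsatisfiable.
\qed
\end{proof}

\begin{lem}[Definable Models Become Finite]\label{lem:fin}
If $N$ has an $(n,r)$-definable model and $k\ge r$, then $N_k$ has a model with at
most $2n\mu^2$ elements.
\end{lem}

\begin{proof}
Let $I$ be the model, and pad its string $w$ to length $k$.

\emph{The algebra.} Call a congruence class \emph{large} if it has at least $\mu^2$
terms, and break all other classes into singletons. The result is still a congruence.
Indeed, let $\bar s$ and $\bar t$ be related componentwise with $s_i\ne t_i$ for some
$i$. Then $s_i$ lies in a large class. Varying argument $i$ within this class shows
that the old class of $f(\bar s)$ and $f(\bar t)$ is large, so it is not broken. Let
$\A$ be the quotient algebra. It has at most $n\mu^2$ elements, each a singleton or a
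large class.

\emph{The structure.} The domain consists of the pairs of a class and a bit. The
symbols of $\Sigma$ act on the classes as in $\A$ and return bit $0$. The constants $0$
and $1$ have their own bit and an arbitrary class. Switch arguments, label arguments
and the arguments of $W_j$ and $\sym{Nand}$ are read as bits. All other arguments are
read as classes. Let $\sym{Nand}$ be the NAND table, and let $W_j(b)$ hold iff $b=w_j$.
Condition atoms with switch $0$ are true. Furthermore,
\[
\begin{array}{l@{\quad\text{iff}\quad}l}
\sym{App}_f(1,\bar X,Z) & Z=f^\A(\bar X),\\
\sym{Eq}(1,X,Y) & X=Y,\\
\sym{Ne}(1,X,Y) & s\ne t\text{ for some }s\in X,\ t\in Y,\\
P(\bar X,\lambda) & P(\bar t)\in I\text{ and }\lab_w(P(\bar t))=\lambda
   \text{ for some }t_i\in X_i.
\end{array}
\]
The background clauses hold, because classes are nonempty and compatible with the
function symbols.

\emph{The split clauses.} Let $\beta$ be an assignment that makes all auxiliary atoms
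in the split clause of $C$ true. The bits of the $v_j$ form $w$, and the circuit
accepts. So the switches and labels are those of an enumerated $w$-sketch $C\sigma$
with subterms $u_1,\dots,u_\nu$. Let $Z_j$ be the class of $\beta(z_j)$, and assign
$Z_j$ to $u_j$ whenever $u_j$ is a variable. By induction, the $\sym{App}$ and
$\sym{Eq}$ atoms imply that every $u_j$ evaluates to $Z_j$ in $\A$, and that every
$x\sigma$ evaluates to the class of $\beta(x)$.

We construct a faithful $\rho$ that maps each variable of the sketch into its class.
First let $\theta$ replace each variable with a singleton class by the only term of
that class. Suppose $\theta$ identifies two distinct subterms of the sketch. At a
topmost position where their symbols differ we find $u_j\ne u_l$ with
$u_j\theta=u_l\theta$. One of them is a variable replaced by $\theta$, say by $t$.
Then $Z_j=Z_l=\{t\}$, which contradicts $\sym{Ne}(1,Z_j,Z_l)$. So the terms
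$u_j\theta$ are pairwise distinct.

Now replace the remaining variables one at a time. Given a variable $x$ and two
distinct terms, at most one ground term $t$ makes them equal under $\{x\mapsto t\}$.
For at a topmost position where their symbols differ, one subterm must be $x$ and the
other some $s\ne x$ with $s\{x\mapsto t\}=t$. Then $x$ does not occur in $s$, and
$t=s$. There are fewer than $\mu^2$ pairs of terms and the class of $x$ is large. So
some term of that class keeps all pairs distinct. This completes the construction of
$\rho$.

The ground instance $C\sigma\rho$ is true in $I$. The arguments of its atoms lie in the
classes given by $\beta$, and its labels are those given by $\beta$ because $\rho$ is
faithful. Since classes and label determine truth in $I$, each atom of $\Gamma'$ and
$\Delta'$ has the same truth value under $\beta$ as the corresponding atom of
$C\sigma\rho$ has in $I$. So $\beta$ satisfies the split clause.
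\qed
\end{proof}

\begin{defin}[Split Loop]
The \emph{split loop} is the bit loop with $\apr_k(N_k)$ in place of $\apr_k(N)$. A
finite model or a core of $N_k$ is translated back to $N$ by Lemma~\ref{lem:split}.
\end{defin}

\begin{theorem}[Completeness for Definable Models]\label{thm:split}
The answers of the split loop are correct, and its $k$-th approximation is computable
in time polynomial in $\size N+k$. The number of refinements is at most
\begin{enumerate}
\item[(i)] $\lceil\log(m+2)\rceil$ if $N$ has a core of weight $m$,
\item[(ii)] $\lceil\log n\rceil$ if $N$ has a model with $n$ elements,
\item[(iii)] $O(r+\log n+\log\size N)$ if $N$ has an $(n,r)$-definable model.
\end{enumerate}
The loop terminates iff $N$ is unsatisfiable or has a definable model.
\end{theorem}

\begin{proof}
Correctness follows as for Theorem~\ref{thm:bit}, using Lemma~\ref{lem:split}(i)
and~(iii). The time bound holds by construction. In case~(i), every selected core has
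weight at most $m+2$ by Lemmas~\ref{lem:split}(ii) and~\ref{lem:sound}(i), and
Lemma~\ref{lem:lift} applies once $2^k\ge m+2$. Case~(ii) follows from
Lemmas~\ref{lem:split}(iii) and~\ref{lem:sound}(ii). In case~(iii),
Lemmas~\ref{lem:fin} and~\ref{lem:sound}(ii) make the approximation satisfiable once
$k\ge r$ and $2^k\ge2n(k+2)^2\size N^4$. This holds for some
$k=O(r+\log n+\log\size N)$. Conversely, the loop stops only with a core or a definable
model of $N$.
\qed
\end{proof}

By Example~\ref{ex:dig}, a model given by implicit generalizations of total size
$\ell$ guarantees termination after $O(\ell^2+\log\size N)$ refinements.

\section{Horn Approximation Refinement}\label{sec:horn}

The clauses~\eqref{eq:l3} are not Horn. To stay within mslH, the loop itself must
choose the congruence, and the input must first be made Horn.

\subsubsection{The Horn Transformation.}
We encode semantic trees. Each predicate of $N$ becomes a function symbol, so that an
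atom $A$ becomes a term $\hat A$. Branches are lists built from a constant $\sym{nil}$
and binary symbols $\sym{pos}$ and $\sym{neg}$. Let $\Sigma'$ be the extended
signature. The Horn set $H(N)$ contains
\begin{gather*}
\sym{Tr}(u,\sym{pos}(u,w));\qquad \sym{Fa}(u,\sym{neg}(u,w));\qquad
X(u,w)\imp X(u,h(v,w));\\
\sym{Cl}(\sym{pos}(u,w)),\sym{Cl}(\sym{neg}(u,w))\imp\sym{Cl}(w);\qquad
\sym{Cl}(\sym{nil})\imp{}
\end{gather*}
for $X\in\{\sym{Tr},\sym{Fa}\}$ and $h\in\{\sym{pos},\sym{neg}\}$, where $u,v,w$ are
fresh variables. For each clause $A_1,\dots,A_i\imp A_{i+1},\dots,A_j$ of $N$ it also
contains the \emph{closing clause}
\[ \sym{Tr}(\hat A_1,w),\dots,\sym{Tr}(\hat A_i,w),
   \sym{Fa}(\hat A_{i+1},w),\dots,\sym{Fa}(\hat A_j,w)\imp\sym{Cl}(w). \]

\begin{lem}[Soundness and Lifting for $H$]\label{lem:h}
(i)~$N$ has a finite model iff $H(N)$ has one.
(ii)~A core of $H(N)$ yields a core of $N$.
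(iii)~If $N$ has a core with $\ell$ symbols, then $H(N)$ has a core in which every
term has at most $2\ell+1$ symbols.
\end{lem}

\begin{proof}
(i)~Given a model of $N$, take the pairs of an element and a truth value. The symbols
of $\Sigma$ act on the first components. Let $[u]$ be the truth value of $u$. Let
$[\hat A]$ be the truth value of $A$, let $[\sym{nil}]$ be true, and put
\[ [\sym{pos}(u,w)]=[u]\wedge[w],\qquad [\sym{neg}(u,w)]=\neg[u]\wedge[w]. \]
Unspecified components are arbitrary. Interpret $\sym{Cl}(w)$ as $\neg[w]$,
$\sym{Tr}(u,w)$ as $\neg[w]\vee[u]$, and $\sym{Fa}(u,w)$ as $\neg[w]\vee\neg[u]$. An
instance of a closing clause is true if the corresponding instance of the clause of $N$
is true. All other clauses of $H(N)$ hold by definition.

Conversely, let $u_1,\dots,u_n$ be the elements of a model of $H(N)$. Put
$w_0=\sym{nil}$, and choose $w_j$ among $\sym{pos}(u_j,w_{j-1})$ and
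$\sym{neg}(u_j,w_{j-1})$ so that $\sym{Cl}(w_j)$ is false. Make an atom $A$ true iff
$\sym{pos}$ was chosen for the value of $\hat A$. Then $\sym{Tr}(\hat A,w_n)$ holds for
true atoms and $\sym{Fa}(\hat A,w_n)$ for false ones. So a false instance of a clause
of $N$ would imply $\sym{Cl}(w_n)$.

(ii)~Collect the instances of $N$ over $\Sigma'$ that correspond to the closing
instances in the core. A model of them would give a model of the core by the first
construction in~(i). So they are unsatisfiable. They remain so when all maximal
subterms with root outside $\Sigma$ are replaced by a constant of $\Sigma$.

(iii)~Let $A_1,\dots,A_j$ be the distinct atoms of the core. Consider the lists that
assign signs to $\hat A_1,\dots,\hat A_i$ in this order, for $i\le j$. Each has at most
$2\ell+1$ symbols. For $i=j$ the assignment falsifies a clause of the core, so
$\sym{Cl}$ is derivable for the list. Downward induction on $i$ gives
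$\sym{Cl}(\sym{nil})$. Only subterms of these lists are used.
\qed
\end{proof}

\subsubsection{Refinement by Finite Algebras.}
For a list $\A_1,\dots,\A_k$ of finite $\Sigma'$-algebras, let $L$ consist of
\eqref{eq:l1}, of \eqref{eq:l2} with $b$ ranging over $\A_i$, and of the clauses
\[ B_i^{b_1}(x_1),\dots,B_i^{b_a}(x_a)\imp B_i^{b}(f(x_1,\dots,x_a))
   \qquad\text{for }b=f^{\A_i}(b_1,\dots,b_a). \]
Then $H(N)^\flat\cup L$ is an mslH set. Again $L[U]$ entails $E(t,t)$ for all
$t\in U$, so Lemma~\ref{lem:sound}(i) holds for this approximation of $H(N)$.

Write $s\approx t$ if the ground terms $s,t$ have the same value in every $\A_i$. There
is a Herbrand model of $L$ in which $E$ is $\approx$. A \emph{clash} of a core is a
pair $s\ne t$ with $s\approx t$ such that $E(s,t)$ occurs in the core. By
Lemma~\ref{lem:crit}, every unliftable core has a clash. An algebra \emph{separates}
the clash if it gives $s$ and $t$ different values.

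We use the fingerprints of Karp and Rabin~\cite{KR87} to separate clashes. Number the
symbols of $\Sigma'$ from $1$ to $d-1$. Let $\code(t)$ be the prefix notation of $t$
read in base $d$, and let $|t|$ be its length. Distinct terms have distinct codes. The
pair $(\code(t),d^{|t|})$ for $t=f(\bar t)$ is given by integer polynomials in the
pairs of the $t_i$. Modulo a prime $p$ this defines an algebra $\mathcal F_p$ with
$p^2$ elements. It separates $s$ and $t$ if $p$ does not divide $\code(s)-\code(t)$.

\begin{defin}[Horn Loop]
Fix an enumeration of all $\Sigma'$-algebras on the sets $\{1,\dots,n\}$, by increasing
$n$. Start with the empty list of algebras. If $H(N)^\flat\cup L$ is satisfiable,
return a finite model of $N$ by Corollary~\ref{cor:direct} and Lemma~\ref{lem:h}(i).
Otherwise select a core that minimizes the number of symbols of its largest term. If it
is liftable, return a core of $N$ by Lemma~\ref{lem:h}(ii). If not, append two
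algebras and repeat: the first algebra of the enumeration that separates some clash,
and $\mathcal F_p$ for the least prime $p$ for which it separates some clash.
\end{defin}

\begin{theorem}[Completeness with Horn Approximations]\label{thm:horn}
The answers of the Horn loop are correct. It terminates iff $N$ is unsatisfiable or
has a finite model. If $N$ has a core with at most $\ell\geq2$ symbols, it makes
$O(\ell/\log\ell)$ refinements, and its approximations have size
$O(\size N)+\ell^{O(1)}$. The constants depend only on the function and predicate
symbols of $N$.
\end{theorem}

\begin{proof}
The answers are correct by the results cited in the definition. In particular, the
loop stops only in the two stated cases. An algebra that separates a clash is not yet
in the list, so no algebra is appended in two different refinements.

Suppose $N$ has a finite model. By Lemma~\ref{lem:h}(i), $H(N)$ has a model $\B$ whose
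algebra occurs in the enumeration. We claim that $\B$ separates a clash of every core
$K$. Otherwise interpret the predicates of $H(N)$ on ground terms through $\B$, and
those of $L$ so that $E$ is $\approx$. Every true atom $E(s,t)$ of $K$ then relates
terms with the same value in $\B$. So each linked instance in $K$ either has a false
$E$-atom or has the truth value of an instance of its ancestor. Hence $K$ is
satisfied, a contradiction. Each refinement thus appends a new algebra that comes no
later than that of $\B$, and the loop terminates.

Suppose $N$ has a core with at most $\ell$ symbols. By Lemmas~\ref{lem:h}(iii)
and~\ref{lem:sound}(i), all terms of all selected cores have at most $2\ell+1$
symbols. If a refinement chooses the $j$-th prime $p$, then the first $j-1$ primes
divide $\code(s)-\code(t)\ne0$ for a clash $s,t$. Their product is at least $j!$, so
\[ j!\le d^{2\ell+1}. \]
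Hence $j=O(\ell/\log\ell)$, and $p=O(\ell)$ by Chebyshev's bound $p=O(j\log j)$. No
prime is chosen twice, which bounds the number of refinements. Both appended algebras
have at most $p^2$ elements, which bounds the size of $L$.
\qed
\end{proof}

For the set $D'_n$ of Lemma~\ref{lem:inst} we have $d=O(n)$ and $\ell=O(n)$, and the
displayed inequality gives $O(n)$ refinements. So the exponential gain over
instantiation does not depend on a non-Horn target.

\section{Future and Related Work}\label{sec:rel}

Our bounds do not cover the work of the decision procedure or the selection of cores,
and the calculi have not been implemented. Deciding MSL is in fact NEXPTIME-complete.
Membership follows from Lemma~\ref{lem:fmp}. For hardness, let $\Sigma$ consist of
constants, where satisfiability is NEXPTIME-hard~\cite{L80}. Every core then has weight
at most $|\Sigma|$, so $N$ and $\apr_k(N)$ are equisatisfiable for
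$k=\lceil\log|\Sigma|\rceil$ by Lemmas~\ref{lem:sound} and~\ref{lem:lift}. Exact
minimization of cores is not essential. If the selected weights stay below $m^c$,
Lemma~\ref{lem:lift} still bounds the number of refinements by $\lceil c\log m\rceil$.

Orders are out of reach of the split loop. Consider $R(x,f(x))$;
$R(x,y),R(y,z)\imp R(x,z)$; $R(x,x)\imp$. Given a finite congruence and a list of
tests, choose congruent terms $f^i(c)$ and $f^j(c)$ with $i$ and $j-i$ large. The atoms
$R(f^i(c),f^j(c))$ and $R(f^j(c),f^i(c))$ have the same label, but every model makes
only the first one true. So no model is definable. It would be interesting to extend
Lemma~\ref{lem:fin} to tests that compare term sizes.

\subsubsection{Related Work.}
The loop of over-approximation, lifting of cores and refinement is due to Teucke and
Weidenbach~\cite{TW15}, as is the non-Horn target~\cite{TW17}. Lemma~\ref{lem:fmp} and
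the Split transformation generalize the two main results of~\cite{TVW19}. Pulling a
term out of an atom by an equality literal, as Link does, goes back to
Brand~\cite{B75}.

Finite model finders also solve a decidable problem for each size bound. Baumgartner,
Fuchs, de Nivelle and Tinelli~\cite{BFNT09} use function-free clause sets for this
purpose. Procedures that are complete for both refutations and finite models are known
outside the approximation framework, for example geometric resolution~\cite{NM06}.
Mere termination on unsatisfiable sets and on sets with a definable model could also be
obtained by interleaving a prover with an enumeration of candidate models. What
Theorems~\ref{thm:bit} and~\ref{thm:split} add is that a single sequence of small MSL
over-approximations delivers both answers, within the stated bounds.

Restricting refinement to a growing finite set of candidates in order to obtain
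completeness is an idea of Jhala and McMillan~\cite{JM06}. Haudebourg, Genet and
Jensen~\cite{HGJ20} refine with smallest tree automata to verify functional programs.
The first algebra chosen by the Horn loop follows this pattern. Kostyukov, Mordvinov
and Fedyukovich~\cite{KMF21} obtain regular Herbrand models of Horn clauses from finite
models, and axiomatize disequality by clauses like those for $\sym{Ne}$.

Models that combine regular tree languages with equational constraints were studied by
Peltier~\cite{P97}, who also reduced the search for models given by tree tuple automata
to finite model search~\cite{P09}. The choice of a faithful substitution in
Lemma~\ref{lem:fin} is a counting version of the usual argument that disequations over
infinite sorts are solvable, as used by Comon and Delor~\cite{CD94}.

\end{document}
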